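# Learning Unknown Parameter Dynamics from the Measurements of Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cost whose latent parameters follow unknown linear stochastic dynamics. We ask whether the noisy gradients collected by plain gradient descent, with no probing signal, reveal those dynamics. For small step sizes they do, for every stable and invertible system. After $N$ steps of size $\eta$, the maximum likelihood error is $O((N\eta^{\kappa})^{-1/2})$. Let $\nu$ be the number of derivatives of the gradient needed to determine the parameters at the nominal minimizer. If a gradient there measures at least two independent combinations of the parameters, then $\kappa=\nu$ for almost every system, and no probing strategy of the same amplitude has a better rate. In dimension one the exponent is $\nu+1$ for almost every system, and over all problems the worst exponent is $3\nu-1$. We prove matching lower bounds in all three cases and obtain a tracking bound with no bias term.

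## I. Introduction

An algorithm that tracks the minimizer of a drifting cost needs a model of the drift in order to anticipate it [4], [5]. Tripathi, Pasqualetti and Raissi [1] learn such a model from finitely many noisy gradients. Their analysis takes the query points to be exogenous and persistently exciting. Their simulations use a more convenient source of data, namely the gradients that constant-step descent measures anyway. These queries are functions of the very noise that is being modeled. They also stay within about $\sqrt\eta$ of one point and move by about $\eta$ per step.

This letter asks whether such data determine the dynamics, and how many steps this takes. There are two obstacles. A query that does not move sees the dynamics at best up to a change of basis. Moreover, feedback can make different systems produce the same data. We overcome both obstacles by using the fact that the measured vector field is a gradient.

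**Related work.** The noiseless problem is solved in [2]. The noisy problem is treated in [1], and its networked version in [3]. Both assume designed, persistently exciting queries, and both error bounds contain a bias that does not vanish with $N$. Learning from bilinear observations has likewise been analyzed for exogenous inputs [9].

The loss of identifiability under feedback is classical [6]. The closest positive results concern constant parameters. Lai and Robbins [7] estimate the slope of a regression function from stochastic approximation iterates, and Lai and Wei [8] treat general adaptive regressors. We know of no earlier guarantee for learning latent dynamics from descent data.

We use several standard tools: linearization of stochastic approximation [10], conditionally Gaussian filtering [11], the Combes–Thomas argument [12], chaining and peeling [13], and two-point lower bounds [14]. The idea that higher-order spectra retain information lost by the spectrum is familiar from [15].

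**Contributions.** First, we characterize, up to constants, the information that a descent trajectory carries about the difference between two systems (Theorem III.4). Second, we derive the following exponents, with upper and lower bounds that have no logarithmic gap (Theorems III.6 and III.7).

| Setting | Error after $N$ steps |
|---|---|
| Almost every system, measurement rank at least two | $(N\eta^{\nu})^{-1/2}$ |
| Almost every system, one decision variable and measurement rank one | $(N\eta^{\nu+1})^{-1/2}$ |
| Worst case over costs and systems | $(N\eta^{3\nu-1})^{-1/2}$ |

Third, we show that the resulting forecast approaches, at the same rate, the best forecast available when the system is known.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $M^\top$ for the transpose without conjugation. Constants $c>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on $N$, $\eta$ or time, and neither do the constants in $O(\cdot)$ and $\asymp$.

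## II. Problem formulation

As in [1], the cost is $f(x,\theta_t)=g(x)^\top\theta_t$ with a known map $g:\mathbb R^n\to\mathbb R^p$. The parameters and measurements satisfy

$$
\theta_t=\bar\theta+\vartheta_t,\qquad \vartheta_{t+1}=A\vartheta_t+w^p_t,\qquad y_t=C(x_t)\theta_t+w^m_t,
\tag{1}
$$

where $C=\partial g^\top/\partial x$. The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$, and $R$ is known. The process $\vartheta_t$ is stationary with covariance $\Sigma=A\Sigma A^\top+Q$. We call $\psi=(\bar\theta,A,\Sigma)$ a *system*, and put $\Gamma_h=A^h\Sigma$ and $\Gamma_{-h}=\Gamma_h^\top$ for $h\ge0$.

The data $y_0,\dots,y_{N-1}$ are collected by gradient descent,

$$
x_{t+1}=\Pi_X(x_t-\eta y_t),
\tag{2}
$$

from a deterministic $x_0\in X$. Here $\Pi_X$ is the projection onto a compact convex set $X$. It prevents divergence when a Gaussian parameter makes the cost nonconvex.

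**Definition 1 (Feature order).** Let $\bar x$ minimize $f(\cdot,\bar\theta)$ on $X$. The feature order $\nu$ is the least integer such that the matrices $\partial^\alpha C(\bar x)$, $|\alpha|\le\nu$, have no common nonzero null vector.

We make three assumptions.

- **(A1)** The map $g$ is smooth, $f(\cdot,\bar\theta)$ is $\mu$-strongly convex on $X$, and $\bar x$ is interior to $X$.
- **(A2)** The system lies in a known compact set $\mathcal P$ of systems with $A$ Schur stable and invertible and $\Sigma\succ0$.
- **(A3)** $1\le\nu<\infty$.

Assumption (A3) concerns the features and places no condition on the queries. The bound $\nu\ge1$ is automatic when $p>n$. For analytic $g$, finiteness says that no nontrivial combination of the features is constant, which any identification method requires. General polynomial costs of degree $d$ have $\nu=d-1$.

Our bounds are uniform over true systems in a compact set $\mathcal P_0\subseteq\mathcal P$ with a common operating point $\bar\theta$. The estimator knows neither $\bar\theta$ nor $\mathcal P_0$. In the analysis we translate so that $\bar x=0$. We write $\bar C=C(0)$ and call its rank the measurement rank.

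If $A$ has distinct eigenvalues $\lambda_i$, with eigenvectors $u_i$, then $\Gamma_h=\sum_i\lambda_i^hu_iv_i^\top$ for $h\ge0$ and suitable $v_i\in\mathbb C^p$. Two conditions will give faster rates.

- **(G1)** The eigenvalues are distinct, and all $\bar Cu_i$ and $\bar Cv_i$ are nonzero.
- **(G2)** In addition, $\bar Cu_i$ and $\bar Cv_i$ are linearly independent for every $i$.

**Remark 1.** Almost every $(A,Q)$ satisfies (G1) if $\bar C\ne0$, and satisfies (G2) if $\operatorname{rank}\bar C\ge2$. Indeed, almost every $A$ has distinct eigenvalues and $\bar Cu_i\neq0$. The vector $v_i$ is $\Sigma$ times a left eigenvector of $A$, so it takes every value as $\Sigma$ ranges over complex symmetric matrices. Failure is therefore a proper algebraic condition on $\Sigma$.

## III. Estimation of the dynamics and the minimizer

We first define the estimator and describe the iterates. We then compute the information in the data and convert it into error bounds.

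### A. The likelihood estimator

Put $C_s=C(x_s)$, and let $\mathbf K$ have blocks $K_{sr}=C_s\Gamma_{s-r}C_r^\top+\delta_{sr}R$. Let $\mathbf K_t$ be its restriction to indices below $t$, and let $\mathbf k_t=(K_{ts})_{s<t}$. Define, with zero padding,

$$
z^{(t)}=\mathbf K_t^{-1}(y_s-C_s\bar\theta)_{s<t},\qquad \ell_t=[\,-\mathbf k_t\mathbf K_t^{-1}\ \ I\,].
$$

Each query is a function of earlier measurements. Integrating out the parameter path therefore gives the usual Gaussian density, evaluated at the realized queries (see also [11]). Hence, given the past, $y_t$ is Gaussian with mean and covariance

$$
m_t=C_t\bar\theta+\mathbf k_tz^{(t)},\qquad S_t=\ell_t\mathbf K\ell_t^\top .
$$

Both are computed by a Kalman filter. Let $p_t^\psi$ be this conditional density, and let $\mathcal I=\{t:N/2\le t<N\}$. Our estimator is

$$
\hat\psi\in\arg\max_{\psi'\in\mathcal P}\ \sum_{t\in\mathcal I}\log p_t^{\psi'}(y_t).
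\tag{3}
$$

We have $\mathbf K_t\succeq\lambda_{\min}(R)I$ and $|K_{sr}|\le c\rho^{|s-r|}$. Conjugating $\mathbf K_t$ by $\operatorname{diag}(e^{\pm\tau s})$ changes it by $O(\tau)$ in operator norm. For a small fixed $\tau$, the conjugates thus have uniformly bounded inverses. This gives

$$
|(\mathbf K_t^{-1})_{sr}|\le c\rho^{|s-r|},\qquad |(\ell_t)_s|\le c\rho^{t-s},\qquad R\preceq S_t\preceq cI.
\tag{4}
$$

Primes denote the quantities of a second system $\psi'$, evaluated on the same data. With $\Delta=\mathbf K'-\mathbf K$ and $\mathbf a=(C_s(\bar\theta'-\bar\theta))_s$, we have

$$
m_t'-m_t=\ell_t'(\mathbf a+\Delta z^{(t)}),\qquad S_t'-S_t=\ell_t'\Delta\ell_t^\top .
\tag{5}
$$

To check this, note that $\ell_t'\mathbf K'$ vanishes in the columns below $t$ and equals $S_t'$ in column $t$, and likewise without primes. Also, $\mathbf Kz^{(t)}$ has entries $y_s-C_s\bar\theta$ for $s<t$ and $m_t-C_t\bar\theta$ at $t$.

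By (4), the one-step Kullback–Leibler divergence satisfies

$$
\mathrm{KL}_t(\psi'):=\mathrm{KL}(p_t^\psi\,\|\,p_t^{\psi'})\asymp|m_t'-m_t|^2+|S_t'-S_t|^2 .
\tag{6}
$$

### B. The iterates during data collection

Put $\xi_t=x_t/\sqrt\eta$ and $\sigma_t=(\xi_t,y_{t-1},y_{t-2},\dots)$, with $y_s=0$ for $s<0$. We regard $\sigma_t$ as a point of the separable Banach space $\mathcal E$ with norm

$$
\|\sigma_t\|=|\xi_t|+\sum_{h\ge1}h^{-2}|y_{t-h}|.
$$

The upper bounds use the burn-in condition

$$
e^{-\mu\eta N/8}|x_0-\bar x|\le\sqrt\eta.
\tag{7}
$$

It holds from any starting point once $N\ge c\eta^{-1}\log(1/\eta)$.

**Lemma III.1 (Spread of the iterates).**

(i) For each integer $q\ge1$ and all small $\eta$, $\|x_t\|_{2q}\le e^{-\mu\eta t/2}|x_0|+c\sqrt\eta$.

(ii) Take a sequence of instances satisfying (7), on one probability space, with $\psi$ convergent in $\mathcal P_0$, $\eta\to0$ and $N\eta\to\infty$. Along a subsequence, the empirical law of $\{\sigma_t\}_{t\in\mathcal I}$ almost surely converges weakly to a law $\pi$ with full support in $\mathcal E$.

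*Proof.* (i) Since $X$ is compact, all moments of $y_t$ are bounded. Also $|x_{t+1}-x_t|\le\eta|y_t|$. Let $V(x)=|x|^{2q}$, $e_t=\mathbb EV(x_t)$ and $J=\nabla V^\top C$. Projection does not increase $V$. Taylor's formula, strong convexity and Hölder's inequality give

$$
e_{t+1}\le(1-2q\mu\eta)e_t-\eta\,\mathbb E[J(x_t)\vartheta_t]+c\eta^2e_t^{1-1/q}+c\eta^{2q}.
$$

Telescoping $J(x_t)$ and conditioning each increment on the randomness up to time $s$, we get

$$
\mathbb E[J(x_t)\vartheta_t]=\sum_{s<t}\mathbb E\big[(J(x_{s+1})-J(x_s))A^{t-s}\vartheta_s\big].
$$

The derivative of $J$ is $O(|x|^{2q-2})$, and $\|x_s\|_{2q}\le\|x_t\|_{2q}+c\eta(t-s)$. The sum is therefore $O(\eta e_t^{1-1/q}+\eta^{2q-1})$. Young's inequality now yields $e_{t+1}\le(1-q\mu\eta)e_t+c\eta^{q+1}$, which proves (i).

(ii) Let $H=\nabla_x^2f(0,\bar\theta)$ and $\tilde y_t=\bar C\vartheta_t+w_t^m$. Let $\tilde\xi_t$ be the stationary solution of

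$$
\tilde\xi_{t+1}=(I-\eta H)\tilde\xi_t-\sqrt\eta\,\tilde y_t.
$$

For $t\ge N/4$, the sequence $\xi_t$ has bounded moments. It obeys the same recursion with an extra input $r_t-E_t\vartheta_t$, where $E_t=\sqrt\eta\,(C_t-\bar C)$ and

$$
\|r_t\|_2=O(\eta^{3/2}),\qquad \|E_t\|_4=O(\eta),\qquad \|E_{t+1}-E_t\|_4=O(\eta^{3/2}).
$$

Here $r_t$ collects the Taylor remainder and the projection, which by (i) is active with probability $O(\eta^4)$.

The input $r_t$ contributes $O(\sqrt\eta)$ to $\|\xi_t-\tilde\xi_t\|_2$. For the other input, write $\vartheta_t=(I-A)^{-1}(\vartheta_t-\vartheta_{t+1}+w_t^p)$. The difference term contributes $O(\sqrt\eta)$ by summation by parts. The noise term contributes $O(\sqrt\eta)$ by martingale orthogonality. The discrepancy at time $N/4$ is forgotten because $N\eta\to\infty$.

Also $\|y_t-\tilde y_t\|_2=O(\sqrt\eta)$ for $t\ge N/4$. Thus $\mathbb E\|\sigma_t-\tilde\sigma_t\|\to0$ uniformly on $\mathcal I$, where $\tilde\sigma_t=(\tilde\xi_t,\tilde y_{t-1},\dots)$.

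The sequence $\tilde\sigma_t$ is stationary and Gaussian. The spectral density of $\tilde y$ lies between $R$ and $cI$, so along a subsequence $\operatorname{Cov}(\tilde\xi_t)$ has a positive definite limit. Moreover $\operatorname{Cov}(\tilde\xi_t,\tilde y_s)=O(\sqrt\eta)$. Hence $\tilde\sigma_t$ converges in law to a product measure $\pi$. This measure has full support because $\tilde y$ contains an independent, nondegenerate white component.

Finally, the covariances between $\tilde\sigma_t$ and $\tilde\sigma_{t'}$ vanish as $\eta|t-t'|\to\infty$. Empirical averages of bounded Lipschitz functions therefore converge in $L^2$. A countable convergence-determining family and a further subsequence give almost sure convergence. ∎

### C. The information in a descent trajectory

Two systems differ in their means by $C(x)b$ for a vector $b$. They differ in their covariances by kernels

$$
F_M(x,\zeta)=C(x-\zeta)MC(x)^\top .
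$$

Along (2), the position $x$ is of order $\sqrt\eta$ and the displacement $\zeta$ is of order $\eta$. Accordingly, we give the monomial $x^\alpha\zeta^\gamma$ the *weight* $|\alpha|+2|\gamma|$.

**Lemma III.2 (Largest weight).** If $M\ne0$, the Taylor series of $F_M$ has a nonzero term of weight at most $3\nu-1$.

*Proof.* Subtract constants so that $g(0)=0$, and put $d=\nu+1$. After a change of basis, the lowest-order Taylor forms of $g_1,\dots,g_p$ are linearly independent, with degrees between $1$ and $d$.

Let $\phi(x',x)$ be the lowest-order form of $g(x')^\top Mg(x)$, and let $m\le 2d$ be its degree. It is a combination of products of the preceding forms, so it has degree at most $d$ in each argument. The part of $F_M$ of degree $m-2$ is $\nabla_{x'}\nabla_x^\top\phi\ne0$, evaluated at $x'=x-\zeta$. Let $r$ be its order of vanishing in $\zeta$. Then $r\le\nu$, and $F_M$ has a term of weight $m-2+r$. This settles the claim if $m<2d$ or $r=0$.

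Otherwise $\phi$ is homogeneous of degree $d$ in each argument, and $r\ge1$. Euler's identity shows that $\nabla_{x'}\phi$ and $\phi$ vanish at $\zeta=0$. So $\phi$ vanishes in $\zeta$ to an order $s$ with $2\le s\le d$. The term of $\nabla_{x'}\nabla_x^\top\phi$ of lowest degree in $\zeta$ is minus the $\zeta$-Hessian of the corresponding term of $\phi$. Hence $r=s-2\le\nu-1$, and the weight is at most $3\nu-1$. ∎

Let $P_b^\eta(\xi)$ be the Taylor polynomial of degree $\nu$ of $C(x)b$, evaluated at $x=\sqrt\eta\,\xi$. Let $P_M^\eta(\xi,Y)$ be the sum of the Taylor terms of $F_M$ of weight at most $3\nu-1$, evaluated at $(\sqrt\eta\,\xi,\eta Y)$. Denote the Euclidean norms of their coefficient vectors by $|b|_\eta$ and $|M|_\eta$. By Definition 1 and Lemma III.2,

$$
|b|\le c\eta^{-\nu/2}|b|_\eta,\qquad |M|\le c\eta^{-(3\nu-1)/2}|M|_\eta .
\tag{8}
$$

For query points in $X$, Taylor's theorem then gives

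$$
\begin{aligned}
|C(\sqrt\eta\,\xi)b-P_b^\eta(\xi)|&\le c\sqrt\eta\,|b|_\eta(1+|\xi|)^{3\nu},\\
|F_M(\sqrt\eta\,\xi,\eta Y)-P_M^\eta(\xi,Y)|&\le c\sqrt\eta\,|M|_\eta(1+|\xi|+|Y|)^{3\nu}.
\end{aligned}
\tag{9}
$$

Define the metric

$$
D_\eta(\psi,\psi')=|\bar\theta'-\bar\theta|_\eta+\sum_{h=1}^{2p}|\Gamma_h'-\Gamma_h|_\eta .
$$

The sequence $\Gamma_h'-\Gamma_h$ satisfies the scalar recurrence given by the product of the characteristic polynomials of $A$ and $A'$. By (A2), the companion matrices of these recurrences form a compact set of stable, invertible matrices. Therefore

$$
|\Gamma_h'-\Gamma_h|_\eta\le c\rho^hD_\eta(\psi,\psi')\qquad\text{for all }h\ge0 .
\tag{10}
$$

The metric treats the displacement $Y$ as a free variable. In closed loop it is a sum of measurements, so the terms containing it could conceivably cancel in the likelihood. The next lemma rules this out. Let $\bar{\mathbf K}$ be the doubly infinite matrix with blocks $\bar C\Gamma_{s-r}\bar C^\top+\delta_{sr}R$.

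**Lemma III.3 (No cancellation under feedback).** Let $a\in\mathbb R^n$. Let $B_h(Y)$, $h\ge0$, be $n\times n$ matrix polynomials of bounded degree with coefficients $O(\rho^h)$. Suppose that $B_0(0)$ is symmetric and that $\partial(B_h)_{ij}/\partial Y_l$ is symmetric in $(i,j,l)$. Let $\bar\Delta(y)$ be the symmetric matrix with blocks

$$
\bar\Delta_{sr}(y)=B_{s-r}(y_r+\dots+y_{s-1}),\qquad s\ge r.
$$

If

$$
2a^\top\sum_sz_s+z^\top\bar\Delta(\bar{\mathbf K}z)\,z=0
\tag{11}
$$

for every finitely supported sequence $z$, then $a=0$ and $B_h=0$ for all $h\ge1$.

*Proof.* Separate (11) by degree in $z$. Degrees one and two give $a=0$ and $B_h(0)=0$.

Fix $q\ge1$. By the symmetry hypothesis, the part of $B_h$ of degree $q$ is $\Phi_h(\cdot,\cdot,Y,\dots,Y)$ for a symmetric $(q+2)$-linear form $\Phi_h$. With $Y_{r,h}=\sum_{u=r}^{r+h-1}(\bar{\mathbf K}z)_u$, we obtain

$$
\sum_{h\ge1}\sum_r\Phi_h(z_{r+h},z_r,Y_{r,h},\dots,Y_{r,h})=0.
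$$

Take $z_t=\beta_tb$, with $b\in\mathbb R^n$ fixed and $\beta$ a scalar sequence. The left side is a translation-invariant form in $\beta$, so its symmetrized Fourier symbol vanishes. Let $W(\omega)$ be the symbol of $\bar{\mathbf K}$, and put

$$
\tilde W(\omega)=e^{-\mathrm i\omega/2}\frac{\omega/2}{\sin(\omega/2)}W(\omega).
$$

Summing the geometric series in $Y_{r,h}$ shows that, whenever $\omega_1+\dots+\omega_{q+2}=0$,

$$
\sum_{i<j}\sum_{h\ge1}\cos\frac{h(\omega_i-\omega_j)}2\prod_{l\ne i,j}\frac{\sin(h\omega_l/2)}{\omega_l/2}\;\Phi_h\big(b,b,(\tilde W(\omega_l)b)_{l\ne i,j}\big)=0.
\tag{12}
$$

Fix nonzero real $\omega_l$ with sum zero, and replace them by $\tau\omega_l$. The Taylor series of $\cos u$ and $(\sin u)/u$ both alternate in sign. The scalar factor in (12) is therefore

$$
h^q\sum_{k\ge0}(-1)^kc_k^{ij}(\tau h)^{2k},\qquad c_k^{ij}>0.
$$

For small $\tau$, the exponential decay of $\Phi_h$ allows us to exchange the sums over $h$ and $k$.

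Suppose some $\Phi_h$, $h\geq1$, is nonzero. Then the analytic function $\sum_hh^q\cos(\tau h)\Phi_h$ is nonzero. So there is a least $k$ with $\Psi:=\sum_hh^{q+2k}\Phi_h\ne0$. Dividing (12) by $\tau^{2k}$ and letting $\tau\to0$ gives

$$
\Psi(b,b,W(0)b,\dots,W(0)b)=0\qquad\text{for all }b .
$$

The matrix $W(0)$ is real, symmetric and positive definite. In its eigenbasis, each coefficient of this polynomial in $b$ is a positive multiple of the corresponding entry of the symmetric tensor $\Psi$. Hence $\Psi=0$, a contradiction. ∎

**Theorem III.4 (Information metric).** Let (A1)–(A3) hold.

(i) For any $\psi,\psi'\in\mathcal P$, any $\eta\le1$ and any trajectory of (2),

$$
|m_t'-m_t|+|S_t'-S_t|\le cD_\eta(\psi,\psi')(1+\|\sigma_t\|)^{3\nu+1}.
$$

(ii) For every $\delta>0$ there is $c_0>0$ with the following property. Suppose $\psi\in\mathcal P_0$, $\eta\le c_0$, $N\eta\ge1/c_0$, and (7) holds. Then, with probability at least $1-\delta$,

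$$
\sum_{t\in\mathcal I}\mathrm{KL}_t(\psi')\ge c_0N\,D_\eta(\psi,\psi')^2\qquad\text{for all }\psi'\in\mathcal P .
$$

*Proof.* Write $D=D_\eta(\psi,\psi')$.

(i) For $r\le s\le t$, put $Y_{sr}=(x_r-x_s)/\eta$. Then $\Delta_{sr}=F_M(\sqrt\eta\,\xi_r,\eta Y_{sr})$ with $M=\Gamma'_{s-r}-\Gamma_{s-r}$. By (2) and (4),

$$
|\xi_r|+|Y_{sr}|+|z_r^{(t)}|\le c(1+t-r)^2(1+\|\sigma_t\|).
$$

Insert (9) and (10) into (5). The geometric factors absorb the powers of the lags, which proves (i).

(ii) *Passage to a limit.* Suppose the claim fails for some $\delta$. Then there is a sequence of instances, indexed by $j$, that violates it with $c_0=1/j$. Pass to a subsequence to which Lemma III.1(ii) applies. With probability at least $\delta$, violations occur infinitely often. Fix such an outcome at which the empirical laws converge. Along a further subsequence we obtain systems $\psi'$ with $D>0$ and

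$$
\frac1{ND^2}\sum_{t\in\mathcal I}\mathrm{KL}_t(\psi')\longrightarrow0 .
\tag{13}
$$

By (10) and a diagonal argument, we may assume that $\psi'$ and $D$ converge, and that

$$
P^\eta_{\bar\theta'-\bar\theta}/D\to a(\xi),\qquad P^\eta_{\Gamma'_h-\Gamma_h}/D\to B_h(\xi,Y)\quad(h\ge0).
$$

By the definition of $D$, the polynomials $a,B_1,\dots,B_{2p}$ are not all zero.

Since the columns of $C$ are gradients, every kernel $F=F_M$ satisfies

$$
\partial_{\zeta_l}F_{ij}=\partial_{\zeta_i}F_{lj},\qquad(\partial_{x_l}+\partial_{\zeta_l})F_{ij}=(\partial_{x_j}+\partial_{\zeta_j})F_{il}.
$$

After rescaling, the derivatives in $\xi$ carry an extra factor $\sqrt\eta$. Comparing Taylor coefficients and passing to the limit shows that $\partial(B_h)_{ij}/\partial Y_l$ is symmetric in $(i,j,l)$.

Now take any times $t\in\mathcal I$ along which $\sigma_t$ converges to a point $(\xi,y)\in\mathcal E$. At each fixed lag behind $t$, the query tends to $0$, the rescaled query tends to $\xi$, and the projection is eventually inactive.

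Index $\mathbf K_t$ and $\mathbf K'_t$ backward from $t$. They converge strongly to half-infinite Toeplitz matrices, and so their uniformly bounded inverses converge strongly too. The estimates from (i) allow dominated convergence in (5). After division by $D$, the two differences in (5) tend to

$$
\dot m_t=\ell_t'\big(\mathbf 1\otimes a(\xi)+\bar\Delta(y)z^{(t)}\big),\qquad \dot S_t=\ell_t'\bar\Delta(y)\ell_t^\top .
\tag{14}
$$

Here $\ell_t$, $\ell_t'$ and $z^{(t)}$ refer to the time-invariant filters for the constant query $0$, and $\bar\Delta$ is built from $B_h(\xi,\cdot)$.

Apply Skorokhod's representation to the empirical laws, and then Fatou's lemma to (6) and (13). It follows that $\dot m_t$ and $\dot S_t$ vanish $\pi$-almost everywhere. They are continuous and $\pi$ has full support, so they vanish on all of $\mathcal E$.

*The case $\lim D>0$.* At the constant query $0$, the two limiting systems have the same one-step predictor and the same innovation covariance. These determine the spectral density and the mean. Thus the terms of weight zero in $D$ tend to zero. The other terms tend to zero because $\eta\to0$. This contradicts $\lim D>0$.

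*The case $\lim D=0$.* By (10), the limiting filters coincide, so $\ell_t'=\ell_t$. Take a finitely supported $z$, and put $y=\bar{\mathbf K}z$ and $\varepsilon_t=S_t^{-1}\ell_ty$. These sequences decay exponentially. The block Cholesky factorization gives

$$
z^{(t)}=\sum_{s<t}\ell_s^\top\varepsilon_s,\qquad z=\sum_s\ell_s^\top\varepsilon_s.
$$

Expanding the quadratic form and using (14) at every $t\in\mathbb Z$, we get

$$
2a(\xi)^\top\sum_sz_s+z^\top\bar\Delta(y)z=\sum_t\big(2\varepsilon_t^\top\dot m_t+\varepsilon_t^\top\dot S_t\varepsilon_t\big)=0 .
$$

Lemma III.3, applied for each $\xi$, gives $a=0$ and $B_h=0$ for all $h\ge1$. This is again a contradiction. ∎

### D. Identification and tracking error

Define

$$
\kappa=\begin{cases}\nu&\text{if (G2) holds on }\mathcal P_0,\\ \nu+1&\text{otherwise, if (G1) holds on }\mathcal P_0,\\ 3\nu-1&\text{in all other cases.}\end{cases}
$$

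**Lemma III.5 (From information to parameters).** For $\psi\in\mathcal P_0$, $\psi'\in\mathcal P$ and $\eta\le1$,

$$
|\psi'-\psi|\le c\eta^{-\kappa/2}D_\eta(\psi,\psi').
$$

*Proof.* Write $D=D_\eta(\psi,\psi')$. Since $\mathcal P$ is bounded, we may assume that $D$ is small. Inequality (8) controls $\bar\theta'-\bar\theta$. Since $A=\Gamma_2\Gamma_1^{-1}$ and $\Sigma=A^{-1}\Gamma_1$, it remains to control $\Gamma_h'-\Gamma_h$ for $h=1,2$. For $\kappa=3\nu-1$, this is (8).

Assume (G1), and let $\chi'$ be the characteristic polynomial of $A'$. Its recurrence annihilates $\bar C\Gamma_h'\bar C^\top$, so

$$
\sum_i\chi'(\lambda_i)\lambda_i^h\,\bar Cu_i(\bar Cv_i)^\top=O(D),\qquad h=1,\dots,p.
$$

Inverting the Vandermonde matrix gives $\chi'(\lambda_i)=O(D)$. Thus $A'$ has simple eigenvalues $\lambda_i'=\lambda_i+O(D)$. A second Vandermonde inversion gives

$$
|u_i'v_i'^\top-u_iv_i^\top|_\eta=O(D).
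\tag{15}
$$

Fix $i$ and omit it. Let $U_k,V_k,U_k',V_k'$ be the Taylor forms of degree $k$ of $Cu,Cv,Cu',Cv'$. Put $\delta U_k=U_k'-U_k$ and $\delta V_k=V_k'-V_k$. By the constant term in (15), we can rescale $u'$ and $v'$ reciprocally so that $\delta U_0,\delta V_0=O(D)$. The product $u'v'^\top$ is bounded because the eigenvalues are separated. Both factors are bounded away from zero, so both are bounded.

Under (G2), we show by induction that $\delta U_k,\delta V_k=O(\eta^{-k/2}D)$ for $k\le\nu$. Take the terms of (15) with $\zeta=0$ and degree $k\ge1$ in $x$. By the induction hypothesis,

$$
\delta U_k\,V_0'^\top+U_0\,\delta V_k^\top=O(\eta^{-k/2}D).
\tag{16}
$$

The map $(P_1,P_2)\mapsto P_1V_0^\top+U_0P_2^\top$ is injective on pairs of homogeneous gradient fields of degree $k$. Indeed, an element of its kernel has the form $(\varphi U_0,-\varphi V_0)$ for a scalar form $\varphi$. Both fields have symmetric Jacobians, so $\nabla\varphi$ is parallel to both $U_0$ and $V_0$. By (G2), $\varphi=0$. Injectivity is uniform for $V_0'$ near $V_0$, which completes the induction.

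Under (G1) alone, we show instead that $\delta U_k,\delta V_k=O(\eta^{-(k+1)/2}D)$. Take the terms of (15) that are linear in $\zeta$ and of degree $k-1$ in $x$. They have weight $k+1\le3\nu-1$. By the induction hypothesis,

$$
(\partial_l\,\delta U_k)V_0'^\top=O(\eta^{-(k+1)/2}D)\qquad\text{for each }l.
$$

This bounds $\delta U_k$. Equation (16) remains valid under the present induction hypothesis, and it then bounds $\delta V_k$.

In both cases, Definition 1 yields $|u'-u|+|v'-v|=O(\eta^{-\kappa/2}D)$, as required. ∎

For $t\ge N$, the Kalman forecast under a system $\psi$ is

$$
\hat\theta_t(\psi)=\bar\theta+\sum_{s<N}\Gamma_{t-s}C_s^\top z_s^{(N)}.
$$

Let $\hat x_t^*$ and $x_t^*$ minimize $f(\cdot,\hat\theta_t(\hat\psi))$ and $f(\cdot,\theta_t)$ over $X$. Put $L_*=\max_X|C|/\mu$.

**Theorem III.6 (Upper bounds).** Let (A1)–(A3) hold. For every $\delta>0$ there are $c,\eta_0>0$ with the following property. If $\psi\in\mathcal P_0$, $\eta\le\eta_0$ and (7) holds, then with probability at least $1-\delta$,

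$$
|\hat\psi-\psi|\le\frac c{\sqrt{N\eta^\kappa}}.
\tag{17}
$$

On the same event, at every $t\ge N$ for which $f(\cdot,\theta_t)$ is $\mu$-strongly convex on $X$,

$$
|\hat x_t^*-x_t^*|\le L_*\Big(\big|\theta_t-\mathbb E[\theta_t\mid y_0,\dots,y_{N-1}]\big|+\frac c{\sqrt{N\eta^\kappa}}\Big).
\tag{18}
$$

*Proof.* Let $c_0$ be given by Theorem III.4(ii) for $\delta/3$. If $N\eta<1/c_0$, then (17) holds for large $c$ because $\mathcal P$ is bounded. Otherwise, write

$$
\sum_{t\in\mathcal I}\log\frac{p_t^{\psi'}(y_t)}{p_t^\psi(y_t)}=Z(\psi')-\sum_{t\in\mathcal I}\mathrm{KL}_t(\psi').
$$

Here $Z(\psi')$ is a sum of martingale differences, and $Z(\psi)=0$. For any fixed $q\ge2$, Theorem III.4(i), Lemma III.1(i) and Burkholder's inequality give

$$
\|Z(\psi')-Z(\psi'')\|_q\le c\sqrt N\,D_\eta(\psi',\psi'').
$$

We use the chaining inequality [13, Cor. 2.2.5]. For a continuous process whose increments have $L^q$ norm at most $L$ times a metric, it bounds the expected oscillation by $cL\int_0^{\mathrm{diam}}\mathcal N(\epsilon)^{1/q}d\epsilon$, where $\mathcal N$ is the packing number.

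The metric $D_\eta$ comes from a norm on a space of dimension $d_0=p+2p^3$. A ball of radius $r$ thus has $\mathcal N(\epsilon)\le(cr/\epsilon)^{d_0}$, uniformly in $\eta$. Taking $q>d_0$ gives

$$
\mathbb E\sup_{D_\eta(\psi,\psi')\le r}|Z(\psi')|\le cr\sqrt N.
$$

On the event of Theorem III.4(ii), definition (3) implies $Z(\hat\psi)\ge c_0ND_\eta(\psi,\hat\psi)^2$. By Markov's inequality, that event and $2^j\le\sqrt ND_\eta(\psi,\hat\psi)<2^{j+1}$ hold together with probability at most $c2^{-j}/c_0$. Summing over large $j$ shows that $D_\eta(\psi,\hat\psi)\le c/\sqrt N$ with probability at least $1-2\delta/3$. Lemma III.5 gives (17).

For (18), use $|\Gamma_h'-\Gamma_h|\le c\rho^h|\psi'-\psi|$, the bounds (4), and the resolvent identity for $\mathbf K_N^{-1}$. They give

$$
\sup_{t\ge N}|\hat\theta_t(\psi')-\hat\theta_t(\psi)|\le c|\psi'-\psi|(1+\|\sigma_N\|).
$$

By Lemma III.1(i), $\|\sigma_N\|\le c$ with probability at least $1-\delta/3$. Also, $\hat\theta_t(\psi)$ is the conditional mean in (18). Finally, strong convexity and the optimality conditions at the two minimizers give

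$$
\mu|\hat x_t^*-x_t^*|^2\le(\hat x_t^*-x_t^*)^\top C(\hat x_t^*)\big(\theta_t-\hat\theta_t(\hat\psi)\big).
$$

Combining these estimates proves (18). ∎

**Theorem III.7 (Lower bounds).** Let (A1)–(A3) hold, with $Q\succ0$ and $|x_0-\bar x|\le\sqrt\eta$. Consider any of the following cases.

- (a) $A$ is not a multiple of $I$, and $\kappa=\nu$.
- (b) $n=1$, (G1) holds, and $\kappa=\nu+1$.
- (c) $n\ge2$, the features are $\sqrt{|\alpha|!/\alpha!}\,(x-\bar x)^\alpha$ for $1\le|\alpha|\le\nu+1$, $A=\lambda I$, $\Sigma=I$, and $\kappa=3\nu-1$.

For every neighborhood of $\psi$ there is $c>0$ such that the following holds for all $N$, all small $\eta$ and every estimator $\hat A$. Under some system $(\bar\theta,A',\Sigma')$ in that neighborhood,

$$
|\hat A-A'|\ge c\min\{1,(N\eta^\kappa)^{-1/2}\}
$$

with probability at least $1/3$.

*Proof.* By the chain rule, Theorem III.4(i) and Lemma III.1(i), the divergence between the data laws of two systems with operating point $\bar\theta$ is at most $cND_\eta^2$.

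For each small $\epsilon$, we construct two such systems within $O(\epsilon)$ of $\psi$. Their transition matrices will be at distance $\asymp\epsilon$, while $D_\eta=O(\epsilon\eta^{\kappa/2})$. Take $\epsilon$ to be a small multiple of $\min\{1,(N\eta^\kappa)^{-1/2}\}$. Pinsker's inequality then bounds their total variation distance by $1/3$, and the two-point argument gives the claim.

By Definition 1, there is $u_*\ne0$ with $C(x)u_*=O(|x|^\nu)$.

*(a)* Choose $b$ such that $u_*b^\top$ does not commute with $A$. Put $T=I+\epsilon u_*b^\top$, and compare $\psi$ with $(\bar\theta,TAT^{-1},T\Sigma T^\top)$. Every term of $T\Gamma_hT^\top-\Gamma_h$ has a factor $\epsilon u_*$ on the left or $\epsilon u_*^\top$ on the right. So its kernel has only terms of weight at least $\nu$.

*(b)* Here $\bar Cu_i$ and $\bar Cv_i$ are scalars. Keep the eigenvalues, and put

$$
u_i'=u_i+\epsilon\alpha_i(\bar Cu_i)u_*,\qquad v_i'=v_i-\epsilon\alpha_i(\bar Cv_i)u_*.
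$$

Give conjugate eigenvalues conjugate coefficients $\alpha_i$, so that the new system is real. The matrix $\Sigma'=\sum_iu_i'v_i'^\top$ is symmetric provided that

$$
\sum_i\alpha_i\big((\bar Cu_i)v_i+(\bar Cv_i)u_i\big)\in\mathbb Ru_*.
$$

These are $p-1$ real linear conditions on $p$ real unknowns, so they have a nonzero solution. For small $\epsilon$, the new process covariance is positive definite. Since $\bar Cu_*=0\ne\bar Cu_i$, some eigenline moves at first order, and $|A'-A|\asymp\epsilon$.

With $\varphi=Cu_*$, $U=Cu_i$ and $V=Cv_i$, the kernel of mode $i$ changes by

$$
\epsilon\alpha_i\big[\varphi(x-\zeta)U(0)V(x)-U(x-\zeta)V(0)\varphi(x)\big]-\epsilon^2\alpha_i^2U(0)V(0)\varphi(x-\zeta)\varphi(x).
$$

The only possible monomial of weight at most $\nu$ is $x^\nu$, and its coefficient cancels.

*(c)* Put $d=\nu+1$, and define $M$ by

$$
g(x')^\top Mg(x)=(x_1'x_2-x_2'x_1)^d.
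$$

On the monomials of degree $d$ in the first two coordinates, $M$ is a signed antidiagonal permutation matrix. It vanishes elsewhere, and $M^3=(-1)^dM$.

Compare $A_\pm=\lambda I\pm\epsilon M$, both with $\Sigma=I$. Each difference $A_+^h-A_-^h$ is a multiple of $M$ of size $O(\epsilon)$. The kernel $F_M$ is homogeneous of degree $2d-2$ and vanishes to order $d-2$ in $\zeta$. All its terms therefore have weight at least $3d-4=3\nu-1$. ∎

**Remark 2 (Descent is an optimal probe).** The bound in case (a) holds for every causal query rule with $\|x_t-\bar x\|_{4\nu}=O(\sqrt\eta)$. To see this, represent the second system by $T\vartheta_t$ and reveal $\vartheta$. The divergence is then at most

$$
\tfrac12\sum_t\mathbb E\big|R^{-1/2}C(x_t)(T-I)\vartheta_t\big|^2\le cN\epsilon^2\eta^\nu .
$$

So under (G2), no designed or adaptive excitation of the same amplitude improves the rate of plain descent.

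**Remark 3 (The transient).** From an arbitrary $x_0$, the first $O(\eta^{-1}\log(1/\eta))$ steps each add $O(\epsilon^2)$ to the divergence, by (4)–(6). Theorem III.7 therefore holds from any starting point once $N\ge\eta^{-\kappa-1}\log(1/\eta)$.

**Remark 4 (Comparison and limitations).** The bounds of [1] and [3] contain a term of order $k\|A-I\|+\sqrt{k\operatorname{tr}Q}$, where $k$ is their window length. Bound (18) has no such term. Its first summand is the error of the best mean-square forecast when the system is known. On the other hand, (3) is a nonconvex problem, while the estimator of [1] has a closed form. Our constants come from a compactness argument and are not explicit, and $\eta_0$ may depend on $\delta$.

## IV. Examples and comparisons

We apply the results to the two cost families simulated in [1]. The statements concern scaling in $\eta$ after the transient. They do not predict numerical errors at a particular step size.

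### A. Trajectory tracking (quadratic cost)

A general quadratic cost has $\nu=1$ and $\operatorname{rank}\bar C=n$. For $n\ge2$ and almost every system, accuracy $\epsilon$ takes on the order of $\epsilon^{-2}\eta^{-1}$ steps. This is $\epsilon^{-2}$ relaxation times of the descent. Every system satisfying (A2) is learned in $O(\epsilon^{-2}\eta^{-2})$ steps. For $n=1$, this larger number is needed for almost every system.

A scalar example shows what is hard to see. Take $f=\theta_1x+\theta_2x^2/2$, $\Sigma=I$ and

$$
A_\pm=\begin{bmatrix}\lambda&\pm\epsilon\\ \mp\epsilon&\lambda\end{bmatrix}.
$$

The two systems rotate in opposite directions. Their covariance kernels differ by multiples of $\zeta$, so every constant query gives them the same law. Descent distinguishes them through its own displacement, and $D_\eta\asymp\epsilon\eta$.

### B. Road congestion (nonlinear cost)

The congestion cost of [1] has $n=2$ and $p=7$. A gradient and a Hessian in the plane supply only five linear functionals of $\theta$, so $\nu\ge2$. By Theorem III.7(a), learning a nonscalar $A$ with $Q\succ0$ takes at least on the order of $\epsilon^{-2}\eta^{-2}$ steps. The additional features thus cost at least one more power of $1/\eta$ than in the generic planar quadratic problem.

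## V. Conclusion

For small step sizes, the measurements of noisy gradient descent determine the latent dynamics without added excitation. Their information content is described by a weighted Taylor metric, in which a power of the position counts once and a power of the displacement counts twice. Feedback causes no further loss. This gives the sharp exponents $\nu$, $\nu+1$ and $3\nu-1$, and a tracking bound without a bias term. Open directions include an efficient estimator with the same rates, explicit constants, and dynamics whose time scale is comparable to $1/\eta$.
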